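\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmicx}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rown}[1]{\lVert #1\rVert_{2,\infty}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{A Short Proof of Strong Consistency of Spectral Clustering for the Sparse Degree-Corrected Hypergraph Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Deng, Xu and Ying that basic spectral clustering exactly recovers the communities of a degree-corrected hypergraph stochastic block model on $n$ nodes, down to expected hyperdegrees of order $\log n$. The main step is an induction that bounds every row of every power of the noise matrix applied to the population eigenvectors. Summing a geometric series then gives the entry-wise eigenvector bound. The only results quoted are the matrix Bernstein inequality and Weyl's inequality. The proof needs no assumption on the condition number or on the balance of the communities, and it lowers the factor $K^{3/2}$ in the condition for $k$-means to $K^{1/2}$, where $K$ is the number of communities.
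\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommunity} detection asks for the hidden groups of a network, given only its edges. The usual test case is the stochastic block model (SBM)~\cite{holland1983}, where edges appear independently with probabilities set by the groups of their endpoints. Its degree-corrected version~\cite{karrer2011} gives each node a weight, so that degrees may vary inside a group. Allowing an edge to join more than two nodes leads to the degree-corrected hypergraph SBM (DCHSBM)~\cite{chodrow2021}. In all these models, two guarantees are commonly sought:
\begin{itemize}
\item \textit{strong consistency}: with high probability, no node is misclassified;
\item \textit{weak consistency}: with high probability, only $o(n)$ of the $n$ nodes are misclassified.
\end{itemize}

Spectral clustering groups the rows of a matrix of leading eigenvectors. For hypergraphs, bounds on the average error of these rows yield weak consistency~\cite{ghoshdastidar2017,ahn2018}, and a further refinement stage yields strong consistency~\cite{ahn2018}. Deng, Xu and Ying~\cite{deng2024} showed that in the sparse DCHSBM the spectral step alone is strongly consistent. Their proof has three parts: a Kahn--Szemer\'edi argument for the spectral norm of the noise, a leave-one-out comparison of $n+1$ random eigenspaces, and a theorem on $k$-means taken from~\cite{su2019}. The purpose of this paper is to prove their theorem by a much shorter route.

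\subsection{Main contributions}
Write the weighted adjacency matrix as $A=P+W$ with $P=\mathbb{E}[A]$, and let $\hat U$ and $U$ hold the $K$ leading eigenvectors of $A$ and $P$. The eigenvalue equation expands $\hat U$ as a series in the matrices $W^tU$. Our main observation is that, with high probability,
\begin{equation*}
\rown{W^tU}\leqslant(3\rho)^t\rown{U}\quad\text{for all }t\geqslant0,
\end{equation*}
where $\rho$ is the bound on $\norm{W}$ supplied by the matrix Bernstein inequality, and that this follows from an induction of a few lines. Deleting from $W$ the hyperedges through a node makes the row of that node zero. Hence the same row of $W^tU$ is no larger than the change caused by the deletion, and the bound on this change grows by a factor $3\rho$ per step.

The rest of the proof is deterministic. It does not need a sharp bound on $\norm{W}$, the Davis--Kahan theorem, or eigenvectors of any matrix other than $A$ and $P$. The $k$-means step is handled directly in one paragraph. We recover the main theorem of~\cite{deng2024} and its eigenvector bound (Theorems 1 and 3 there), both under fewer assumptions. No result of~\cite{deng2024} is assumed.

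\subsection{Related Work}
The closest work is~\cite{deng2024}, which contains the only earlier proof of the theorem that we know of. We take from it the model, the algorithms, the device of removing all hyperedges through a node, and the Bernstein estimate for the removed part (Lemma~\ref{lma2}(ii) below). We also follow its treatment of row normalization and thresholding. Its eigenvector analysis adapts that of Abbe et al.~\cite{abbe2020}, as do the analyses of Gaudio and Joshi~\cite{gaudio2022} for two-block uniform hypergraphs and of Alaluusua and Kumar~\cite{alaluusua2026} for planted cliques. Lei~\cite{lei2019} developed a general leave-one-out theory that allows some dependence between entries. For graphs, Liu, Wang and Wang~\cite{liu2026} recently proved strong consistency with degree correction and unbalanced communities, by means of isotropic local laws for independent entries.

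Expanding eigenvectors in powers of the noise is also a known method. It is the Neumann trick of Eldridge, Belkin and Wang~\cite{eldridge2018}, and we use the matrix form found in Cape, Tang and Priebe~\cite{cape2019}; see also~\cite{mao2021,tran2025}. In this line of work the powers are controlled by high-moment computations in the style of Erd\H{o}s et al.~\cite{erdos2013}. These are carried out for independent entries and, for sparse graphs, ask for degrees above a higher power of $\log n$. Indeed, \cite{deng2024} suggests the method of~\cite{mao2021} as a way to let $K$ grow faster, but cautions that it may break down at logarithmic degree. Our induction replaces the moment computation and has neither restriction.

Running a leave-one-out induction along the iterates of an algorithm is an idea of Zhong and Boumal~\cite{zhong2018} and Ma et al.~\cite{ma2020}. We apply it to the linear iteration $X\mapsto WX$, where no signal term has to be tracked. For $k$-means, we locate the optimal centers by comparing costs with the population centers, as in~\cite{su2019}, and we measure the cost in the Frobenius norm, as in~\cite{lei2015}.

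\subsection{Paper Organization}
Section~\ref{preliminaries} recalls the model and the algorithms. Section~\ref{strongconsistency} states the main theorem and derives it from two estimates. Section~\ref{specialcases} treats the planted partition model, and Section~\ref{conclusion} concludes. The remaining proofs, including those of the two estimates, are given in full in the appendices.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\delta_{ij}$ for the Kronecker symbol, and $v_{max}$, $v_{min}$ for the extreme entries of a vector $v$. The Euclidean and spectral norms are $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\preceq$ is the positive semidefinite order. Row $i$ of $X$ is $X_{i\cdot}$, and $\rown{X}=\max_i\norm{X_{i\cdot}}$. We often use
\begin{equation*}
\rown{X}\leqslant\norm{X},\qquad \rown{XY}\leqslant\rown{X}\norm{Y}.
\end{equation*}
By Weyl's inequality we mean that the $k$-th largest singular values of two matrices $X$ and $Y$ of the same size differ by at most $\norm{X-Y}$.

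\section{Preliminaries}\label{preliminaries}

\subsection{The Model}
There are $n\geqslant2$ nodes. Node $i$ has a label $g_i\in[K]$ and a weight $\theta_i>0$. The communities have sizes $n_1\geqslant\dots\geqslant n_K\geqslant1$, and the weights are normalized by $\sum_{i:g_i=k}\theta_i=n_k$. Let $E$ consist of all multisets $e$ of nodes with $2\leqslant|e|\leqslant M$. The vector $a_e\in\mathbb{R}^n$ lists the multiplicities $a_{ei}$ of the nodes in $e$, and $b_e=|e|!/\prod_ia_{ei}!$ counts the distinct orderings of $e$.

\begin{definition}[DCHSBM]
Let $\Phi$ be a non-negative symmetric function of tuples of labels. Each $e=\{i_1,\dots,i_m\}\in E$ is present, independently of the others, with probability
\begin{equation*}
p_e=b_e\,\theta_{i_1}\cdots\theta_{i_m}\Phi(g_{i_1},\dots,g_{i_m})\in[0,1].
\end{equation*}
We denote by $h_e$ the indicator that $e$ is present.
\end{definition}

\subsection{The Weighted Adjacency Matrix}
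The weighted adjacency matrix is
\begin{equation*}
A=\sum_{e\in E}h_eA_e,\qquad A_e=\frac{a_ea_e^T-\diag(a_e)}{|e|-1}.
\end{equation*}
Each $A_e$ is symmetric with non-negative entries, and its $i$-th row sums to $a_{ei}$. Put $P=\mathbb{E}[A]$ and $W=A-P$. Order the eigenvalues of $P$ so that $|\lambda_1|\geqslant\dots\geqslant|\lambda_n|$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$, and let the columns of $U\in\mathbb{R}^{n\times K}$ be corresponding orthonormal eigenvectors. Finally, set
\begin{equation*}
\phi_k^2=\sum_{i:g_i=k}\theta_i^2,\qquad\tilde\theta_i=\theta_i/\phi_{g_i}.
\end{equation*}
The following description of $P$ is known~\cite{deng2024,lei2015}. It is proved in Appendix~\ref{appA}.

\begin{lemma}\label{lma1}
There is a symmetric $B\in\mathbb{R}^{K\times K}$ with $P_{ij}=\theta_i\theta_jB_{g_ig_j}$ for all $i,j$. In particular, $P=U\Lambda U^T$. The matrix $B$ is invertible if and only if $\lambda_K\neq0$, and in that case there are orthonormal row vectors $q_1,\dots,q_K$ with $U_{i\cdot}=\tilde\theta_iq_{g_i}$ for all $i$.
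\end{lemma}

\subsection{Spectral Algorithms}
Define $\hat\lambda_k$, $\hat\Lambda$ and $\hat U$ from $A$ in the same way, and let $\hat U^*_{i\cdot}=\hat U_{i\cdot}/\norm{\hat U_{i\cdot}}$. A zero row of $\hat U$ counts as a failure. The two algorithms of~\cite{deng2024} are as follows. In the first, $k$-means has the meaning given to it in~\cite[Section 2.4]{su2019}, which is the version covered by the main theorem of~\cite{deng2024}.

\begin{algorithm}[H]
\caption{Spectral clustering with $k$-means}\label{alg1}
\begin{algorithmic}[1]
\State Compute $\hat U^*$ from $A$ and $K$.
\State Find centers $z_1,\dots,z_K\in\mathbb{R}^K$ that minimize the cost $\sum_i\min_k\norm{\hat U^*_{i\cdot}-z_k}^2$.
\State Return as $\hat g_i$ the index of a center nearest to $\hat U^*_{i\cdot}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Spectral clustering by thresholding}\label{alg2}
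\begin{algorithmic}[1]
\State Compute $\hat U^*$ from $A$ and $K$.
\State Starting from the empty graph on $[n]$, join pairs $(i,j)$ in increasing order of $\norm{\hat U^*_{i\cdot}-\hat U^*_{j\cdot}}$. Stop when $K$ components remain.
\State Return as $\tilde g_i$ the index of the component of $i$.
\end{algorithmic}
\end{algorithm}

\section{Consistency of hypergraph spectral clustering}\label{strongconsistency}

\subsection{The Main Result}
We write $g'=g$ when two labelings agree up to a permutation of $[K]$. Only one assumption is needed.

\begin{assumption}\label{asp1}
$\lambda_K\neq0$.
\end{assumption}

Fix $c_0>0$ and, as in~\cite{deng2024}, put
\begin{equation*}
d=\max\{n\max_{ij}P_{ij},\,c_0\log n\},\qquad\gamma=\tilde\theta_{max}/\tilde\theta_{min}.
\end{equation*}

\begin{theorem}\label{thm1}
For every $r>0$ there is a constant $C=C(c_0,r)>0$ with the following properties, for every DCHSBM that satisfies Assumption~\ref{asp1}.
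\begin{itemize}
\item[(i).] If
\begin{equation}\label{condition1}
\frac{\gamma K^{1/2}\sqrt{d\log n}}{|\lambda_K|}\leqslant\frac{C}{M},
\end{equation}
then $\hat g=g$ with probability at least $1-4n^{-r}$.
\item[(ii).] If
\begin{equation}\label{condition2}
\frac{\gamma\sqrt{d\log n}}{|\lambda_K|}\leqslant\frac{C}{M},
\end{equation}
then $\tilde g=g$ with probability at least $1-4n^{-r}$.
\end{itemize}
\end{theorem}

Theorem 1 of~\cite{deng2024} follows by taking $r=1$ and both of its constants equal to $C/M$. That theorem has $K^{3/2}$ in place of $K^{1/2}$ in~\eqref{condition1}. It also assumes $M=O(1)$, $n_1/n_K=O(1)$ and $\kappa=|\lambda_1/\lambda_K|=O(\sqrt{\log n})$. Table~\ref{tab1} compares the two proofs.

\begin{table*}
\caption{Comparison of the two proofs}\label{tab1}
\centering
\begin{tabular}{l|p{0.38\textwidth}p{0.36\textwidth}}
\hline\hline
Step & Deng, Xu and Ying~\cite{deng2024} & This paper\\
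\hline
Norm of the noise & Net, light and heavy pairs, degree and discrepancy bounds & Matrix Bernstein inequality\\
Decoupling & $n$ auxiliary eigenspaces and their alignment matrices, Davis--Kahan theorem & One induction on the powers of $W$\\
Eigenvector bound & Quoted perturbation lemmas, two self-bounding inequalities & One geometric series\\
$k$-means & Theorem 2.3 of~\cite{su2019} & Direct comparison of costs\\
\hline
\end{tabular}
\end{table*}

\subsection{Proof of the main result}
We first bound the rows of $W^tU$, then pass to the rows of $\hat U$, and finally examine the two algorithms. Fix $r>0$, choose $c=c(c_0,r)>0$ so large that
\begin{equation}\label{defc}
c^2\geqslant(r+3)\Big(2+\frac{2c}{3\sqrt{c_0}}\Big),
\end{equation}
and set
\begin{equation*}
\rho=cM\sqrt{d\log n},\qquad\eta=2\rho/|\lambda_K|.
\end{equation*}
All the probability in the proof is contained in the next statement.

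\begin{theorem}\label{thm2}
With probability at least $1-4n^{-r}$,
\begin{equation}\label{good}
\begin{gathered}
\norm{W}\leqslant\rho\quad\text{and}\\
\rown{W^tU}\leqslant(3\rho)^t\rown{U}\quad\text{for all integers }t\geqslant0.
\end{gathered}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appB}. To align $\hat U$ with $U$, take a singular value decomposition $H=\bar U\bar\Sigma\bar V^T$ of $H=\hat U^TU$, and let $\hat O=\mathrm{sgn}(H)=\bar U\bar V^T$. This matrix is orthogonal.

\begin{theorem}\label{thm3}
If Assumption~\ref{asp1} and~\eqref{good} hold and $\eta\leqslant1/6$, then
\begin{equation*}
\norm{\hat U\hat O-U}\leqslant4\eta,\qquad\rown{\hat U\hat O-U}\leqslant10\eta\rown{U}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{appC}. In~\cite{deng2024} one error term carries a factor $\kappa$, which is offset by the sharp bound $\norm{W}=O(\sqrt d)$. No such term arises here, so we neither use nor reprove that bound.

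\emph{\textbf{Proof of Theorem~\ref{thm1}}}:
Take $C=1/(240c)$ and put $\varepsilon=20\gamma\eta$. Then~\eqref{condition1} reads $\sqrt K\varepsilon\leqslant1/6$, and~\eqref{condition2} reads $\varepsilon\leqslant1/6$. In both cases $\eta\leqslant\varepsilon\leqslant1/6$. By Theorem~\ref{thm2}, it suffices to show that the algorithms succeed whenever~\eqref{good} holds.

By Lemma~\ref{lma1}, $\norm{U_{i\cdot}}=\tilde\theta_i$. By Theorem~\ref{thm3}, each row of $\hat U\hat O-U$ has norm at most $10\eta\tilde\theta_{max}=\varepsilon\tilde\theta_{min}/2$, so no row of $\hat U$ is zero. Both algorithms are unaffected by an orthogonal transformation of the rows, so we may run them on the points $x_i=\hat U^*_{i\cdot}\hat O$. For non-zero vectors, the triangle inequality through $x/\norm{y}$ gives $\big\lVert x/\norm{x}-y/\norm{y}\big\rVert\leqslant2\norm{x-y}/\norm{y}$. Hence
\begin{equation}\label{rows}
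\norm{x_i-q_{g_i}}\leqslant\frac{2\norm{(\hat U\hat O-U)_{i\cdot}}}{\tilde\theta_{min}}\leqslant\varepsilon\leqslant\frac16.
\end{equation}
Recall that the points $q_k$ are at mutual distance $\sqrt2$.

(i) The numbers $\tilde\theta_i^2$ sum to one over the smallest community. Thus $\tilde\theta_{max}^2\geqslant1/n_K$, that is, $\tilde\theta_{min}^{-2}\leqslant\gamma^2n_K$. Also $\norm{\hat U\hat O-U}_F^2\leqslant K(4\eta)^2$ by Theorem~\ref{thm3}. By the first inequality in~\eqref{rows}, the centers $q_1,\dots,q_K$ have cost at most
\begin{equation*}
\frac{4\norm{\hat U\hat O-U}_F^2}{\tilde\theta_{min}^2}\leqslant64K\eta^2\gamma^2n_K\leqslant K\varepsilon^2n_K\leqslant\frac{n_K}{36}.
\end{equation*}
Now consider an optimal set of centers. If none of them were within $1/2$ of $q_k$, community $k$ alone would cost at least $n_k(1/2-1/6)^2\geqslant n_K/9$, contradicting optimality. So each of the $K$ disjoint balls of radius $1/2$ around the $q_k$ contains exactly one center. The point $x_i$ is within $2/3$ of the center near $q_{g_i}$, and at least $\sqrt2-2/3>2/3$ away from every other center. Therefore $\hat g=g$.

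(ii) By~\eqref{rows}, $\norm{x_i-x_j}$ is at most $1/3$ when $g_i=g_j$ and at least $\sqrt2-1/3$ otherwise. So all pairs inside communities precede all other pairs in Algorithm~\ref{alg2}. While these pairs are being joined, the components refine the communities. Their number reaches $K$ during this stage, exactly when the two partitions coincide. Therefore $\tilde g=g$.
$\hfill\blacksquare$

\begin{remark}
Exact minimization is not essential in Algorithm~\ref{alg1}. If the centers are optimal only up to a factor $\beta\geqslant1$ in cost, the same proof applies with $C/\sqrt\beta$ in place of $C$ in~\eqref{condition1}.
\end{remark}

\section{Consistency for the DCHPPM}\label{specialcases}
The degree-corrected hypergraph planted partition model (DCHPPM) has constants $p>q>0$ and scale factors $\alpha_2,\dots,\alpha_M\geqslant0$, not all zero. Its affinity $\Phi(k_1,\dots,k_m)$ equals $\alpha_mp$ if $k_1=\dots=k_m$ and $\alpha_mq$ otherwise. Let $m_0$ be the largest $m$ with $\alpha_m>0$, and put
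\begin{equation*}
S=\sum_{m=2}^Mm\alpha_mn^{m-1},\quad S_0=\gamma^2\theta_{max}^2\Big(\frac{n}{n_K}\Big)^{2m_0-2}\log n.
\end{equation*}

\begin{corollary}\label{coro1}
There is a constant $C'=C'(M,p,q)$ such that the following hold in the DCHPPM.
\begin{itemize}
\item[(i).] If $S\geqslant C'KS_0$, then $\hat g=g$ with probability at least $1-4/n$.
\item[(ii).] If $S\geqslant C'S_0$, then $\tilde g=g$ with probability at least $1-4/n$.
\end{itemize}
\end{corollary}

For balanced communities $n/n_K=O(K)$, and we obtain the recovery guarantees in Corollaries 1--3 of~\cite{deng2024}. There the assumption on $\kappa$ is secured by requiring $K^{m_0-1}\phi_{max}^2/\phi_{min}^2=O(\sqrt{\log n})$. Here $K$ may grow as a power of $n$ if the hypergraph is dense enough.

\section{Conclusion}\label{conclusion}
Strong consistency in the sparse DCHSBM follows from the matrix Bernstein inequality, one induction and one geometric series. The saving comes from leaving a node out of the powers of the noise matrix, which obey an exact linear recursion, instead of out of the eigenvectors. Like the proof in~\cite{deng2024}, ours requires the signal to exceed the noise by a large constant factor. It does not decide whether the two algorithms attain the sharp threshold for exact recovery.

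\appendices

\section{Proof of Lemma~\ref{lma1} and Corollary~\ref{coro1}}\label{appA}

\subsection{Proof of Lemma~\ref{lma1}}
Let $|e|=m$. Among the $b_e$ orderings of $e$, the fraction that begin with $(i,j)$ is
\begin{equation*}
\frac{a_{ei}(a_{ej}-\delta_{ij})}{m(m-1)}=\frac{(A_e)_{ij}}{m}.
\end{equation*}
So $P_{ij}=\sum_ep_e(A_e)_{ij}$ can be written as a sum over ordered tuples:
\begin{equation*}
P_{ij}=\theta_i\theta_j\sum_{m=2}^Mm\!\sum_{i_3,\dots,i_m}\!\theta_{i_3}\cdots\theta_{i_m}\Phi(g_i,g_j,g_{i_3},\dots,g_{i_m}).
\end{equation*}
Summing the weights inside each community gives $P_{ij}=\theta_i\theta_jB_{g_ig_j}$ with
\begin{equation}\label{defB}
B_{kk'}=\sum_{m=2}^Mm\!\sum_{k_3,\dots,k_m}\!n_{k_3}\cdots n_{k_m}\Phi(k,k',k_3,\dots,k_m).
\end{equation}
The matrix $V\in\mathbb{R}^{n\times K}$ with $V_{ik}=\tilde\theta_i\delta_{g_ik}$ has orthonormal columns, and
\begin{equation}\label{factor}
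P=V\diag(\phi)B\,\diag(\phi)V^T.
\end{equation}
Hence $\mathrm{rank}(P)=\mathrm{rank}(B)\leqslant K$. If the rank is $K$, the columns of $U$ and of $V$ are two orthonormal bases of the range of $P$. Then $U=VQ$ with $Q$ orthogonal, and we take $q_k=Q_{k\cdot}$.
$\hfill\blacksquare$

\subsection{Proof of Corollary~\ref{coro1}}
By~\eqref{defB},
\begin{equation*}
B_{kk'}=\sum_{m=2}^Mm\alpha_m\big((p-q)n_k^{m-2}\delta_{kk'}+qn^{m-2}\big).
\end{equation*}
The terms $qn^{m-2}$ form a positive semidefinite matrix, and $\phi_k^2\geqslant n_k$ by the Cauchy--Schwarz inequality. So~\eqref{factor} gives
\begin{equation*}
\lambda_K\geqslant(p-q)\sum_{m=2}^Mm\alpha_mn_K^{m-1}\geqslant(p-q)\Big(\frac{n_K}{n}\Big)^{m_0-1}S>0.
\end{equation*}
Also $n\max_{ij}P_{ij}\leqslant p\theta_{max}^2S$. Take $c_0=p$ and $C'\geqslant1$. Since $\gamma,\theta_{max}\geqslant1$, either hypothesis gives $S\geqslant\log n$, and hence $d\leqslant p\theta_{max}^2S$. It follows that
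\begin{equation*}
\frac{\gamma^2d\log n}{\lambda_K^2}\leqslant\frac{p}{(p-q)^2}\cdot\frac{S_0}{S}.
\end{equation*}
For $C'$ large enough, Theorem~\ref{thm1} applies with $r=1$.
$\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm2}}\label{appB}

We use the matrix Bernstein inequality~\cite[Theorem 1.6.2]{tropp2015} in the following form. Let $Y_e$ be finitely many independent centered random $d_1\times d_2$ matrices with $\norm{Y_e}\leqslant L$. If $\sum_e\mathbb{E}[Y_eY_e^T]$ and $\sum_e\mathbb{E}[Y_e^TY_e]$ both have norm at most $v$, then for $s>0$,
\begin{equation*}
\mathbb{P}\Big(\Big\lVert\sum_eY_e\Big\rVert\geqslant s\Big)\leqslant(d_1+d_2)\exp\Big(\frac{-s^2}{2v+2Ls/3}\Big).
\end{equation*}

For each node $l$, split $W=\Delta_l+W_l$, where
\begin{equation*}
\Delta_l=\sum_{e\ni l}(h_e-p_e)A_e,\qquad W_l=\sum_{e\not\ni l}(h_e-p_e)A_e.
\end{equation*}
These two matrices are independent, and row $l$ of $W_l$ is zero.

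\begin{lemma}\label{lma2}
Fix $l\in[n]$ and a deterministic $X\in\mathbb{R}^{n\times K}$. Each of the following fails with probability at most $2n^{-r-2}$:
\begin{itemize}
\item[(i).] $\norm{W}\leqslant\rho$;
\item[(ii).] $\norm{\Delta_lX}\leqslant\rho\rown{X}$.
\end{itemize}
\end{lemma}

\emph{Proof}: We have $|h_e-p_e|\leqslant1$ and $\mathrm{var}(h_e)\leqslant p_e$. Since row $i$ of $A_e$ sums to $a_{ei}$,
\begin{equation}\label{degree}
\sum_ep_ea_{ei}=\sum_jP_{ij}\leqslant d\quad\text{for every }i.
\end{equation}
We check that in both cases one may take $L=M$ and $v=M^2d$.

(i) The non-negative symmetric matrix $A_e$ has row sums at most $M$, so $\norm{A_e}\leqslant M$. It vanishes outside the rows and columns indexed by $e$, so $A_e^2\preceq M^2\diag(a_e)$. By~\eqref{degree}, $\sum_ep_eA_e^2\preceq M^2dI$.

(ii) By scaling, assume $\rown{X}=1$. Row $i$ of $A_eX$ has norm at most $a_{ei}$, so $\norm{A_eX}\leqslant\sum_ia_{ei}\leqslant M$. By~\eqref{degree}, both variance sums have norm at most $M^2\sum_{e\ni l}p_e\leqslant M^2d$.

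Now take $s=\rho$. As $K\leqslant n$ and $\sqrt{d\log n}\leqslant d/\sqrt{c_0}$, each failure probability is at most
\begin{equation*}
2n\exp\Big(\frac{-c^2\log n}{2+2c/(3\sqrt{c_0})}\Big)\leqslant2n^{-r-2}
\end{equation*}
by~\eqref{defc}.
$\hfill\blacksquare$

\emph{\textbf{Proof of Theorem~\ref{thm2}}}:
Since $U$ is deterministic, $W_l^tU$ is independent of $\Delta_l$. We may therefore condition on $W_l$ and apply Lemma~\ref{lma2}(ii) with $X=W_l^tU$. A union bound over $n^2+1$ events shows that, with probability at least $1-4n^{-r}$,
\begin{equation}\label{event}
\norm{W}\leqslant\rho\quad\text{and}\quad\norm{\Delta_lW_l^tU}\leqslant\rho\rown{W_l^tU}
\end{equation}
for all $l\in[n]$ and $0\leqslant t<n$. Assume this from now on.

Put $\mu_t=(3\rho)^t\rown{U}$ and $D_{l,t}=W^tU-W_l^tU$. We show by induction on $t\leqslant n$ that
\begin{equation}\label{induction}
\rown{W^tU}\leqslant\mu_t\quad\text{and}\quad\norm{D_{l,t}}\leqslant\mu_t\ \text{ for all }l.
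\end{equation}
This is clear for $t=0$, where $D_{l,0}=0$. Suppose it holds for some $t<n$. Then $\rown{W_l^tU}\leqslant2\mu_t$ by the triangle inequality. The identity
\begin{equation*}
D_{l,t+1}=WD_{l,t}+\Delta_lW_l^tU
\end{equation*}
and~\eqref{event} now give
\begin{equation*}
\norm{D_{l,t+1}}\leqslant\rho\mu_t+2\rho\mu_t=\mu_{t+1}.
\end{equation*}
Row $l$ of $W_l^{t+1}U$ is zero. So row $l$ of $W^{t+1}U$ equals row $l$ of $D_{l,t+1}$, and has norm at most $\mu_{t+1}$. As $l$ is arbitrary, this proves~\eqref{induction} for $t+1$.

Finally, let $t>n$. The columns of $U$ are unit vectors, so $\rown{U}\geqslant n^{-1/2}\geqslant3^{-t}$. Hence $\rown{W^tU}\leqslant\norm{W}^t\leqslant\rho^t\leqslant\mu_t$.
$\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm3}}\label{appC}

By Weyl's inequality, $|\hat\lambda_K|\geqslant|\lambda_K|-\rho\geqslant|\lambda_K|/2$. Thus $\hat\Lambda$ is invertible and $\rho\norm{\hat\Lambda^{-1}}\leqslant\eta$. Since $A=U\Lambda U^T+W$, the equation $A\hat U=\hat U\hat\Lambda$ becomes
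\begin{equation}\label{fixed}
\hat U=UR+W\hat U\hat\Lambda^{-1},\qquad R=\Lambda U^T\hat U\hat\Lambda^{-1}.
\end{equation}
In particular,
\begin{equation}\label{op}
\norm{\hat U-UR}\leqslant\eta.
\end{equation}
Both $\hat U$ and $U$ have orthonormal columns, so~\eqref{op} places all singular values of $R$ in $[1-\eta,1+\eta]$. This is why the condition number of $\Lambda$ plays no role.

Substitute~\eqref{fixed} into itself repeatedly. The remainder $W^t\hat U\hat\Lambda^{-t}$ has norm at most $\eta^t\to0$, so
\begin{equation*}
\hat U-UR=\sum_{t\geqslant1}W^tUR\hat\Lambda^{-t}.
\end{equation*}
By~\eqref{good} and $\eta\leqslant1/6$,
\begin{equation}\label{series}
\begin{aligned}
\rown{\hat U-UR}&\leqslant(1+\eta)\sum_{t\geqslant1}(3\eta)^t\,\rown{U}\\
&\leqslant7\eta\rown{U}.
\end{aligned}
\end{equation}

It remains to replace $R$ by $\hat O^T$. Since $H^T-R=U^T(\hat U-UR)$, \eqref{op} gives $\norm{H^T-R}\leqslant\eta$. The singular values of $H$ are therefore within $2\eta$ of one, which means $\norm{H-\hat O}=\norm{\bar\Sigma-I}\leqslant2\eta$. Thus $\norm{R-\hat O^T}\leqslant3\eta$. Both claims now follow from~\eqref{op}, \eqref{series} and
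\begin{equation*}
\hat U\hat O-U=\big[(\hat U-UR)+U(R-\hat O^T)\big]\hat O.
\end{equation*}
$\hfill\blacksquare$

\end{document}
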